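# The chi-squared limit of the generalized independence test for arbitrary data

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized independence test of Liu, Zhou and Chen refers a quadratic form in four permutation statistics to the $\chi^2_4$ distribution. Its default version uses robust $k$-nearest neighbor and $k$-farthest point graphs with a degree penalty $\lambda$. The existing limit theorem imposes conditions on these graphs, and we show that under the default tuning they fail for all univariate data. We then determine when the limit holds without such conditions. For nondecreasing $k$ and $\lambda$ with $\lambda k=o(n)$, it holds uniformly over data of all dimensions if and only if $k\to\infty$ and $\lambda\to\infty$, and the error is $O(1/k+1/\lambda)$. In a fixed dimension it holds uniformly if and only if $k\to\infty$. For bounded $\lambda$ it holds in any dimension once the smallest eigenvalue of the correlation matrix is of larger order than $1/k$, and this threshold is sharp. The proofs use a finite-sample bound for general matrices, which contains the earlier theorem and controls the relative error of small $p$-values.

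## 1. Introduction

Many tests of independence ask whether observations that are close in one variable are also close in the other. Given pairs $(X_i,Y_i)$, $i=1,\dots,n$, and the hypothesis $H_0:P_{XY}=P_XP_Y$, they use a generalized correlation
$$\Gamma=\sum_{i,j}A_{ij}B_{ij},$$
where $A$ is computed from the $X$ sample and $B$ from the $Y$ sample. Daniels (1944) studied its permutation distribution, and Friedman and Rafsky (1983) built $A$ and $B$ from graphs.

Limit theorems for one such statistic were given by Barbour and Eagleson (1986) and Pham, Möcks and Sroka (1989). Zhao et al. (1997) and Barbour and Chen (2005) bounded the error when the linear part dominates. Fang and Röllin (2015) treated vectors of statistics such as descents and inversions. Liu, Shao and Xu (2026) obtained relative errors in the tail, assuming that each observation contributes little under every permutation. That assumption can fail for graphs of growing degree, as Remark 1 shows.

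Liu, Zhou and Chen (2024), abbreviated LZC, combine four generalized correlations into the generalized independence test (GIT). Their Theorem 3 gives a $\chi^2_4$ limit under two hypotheses: one of three systems of order relations among the matrices, and a correlation matrix bounded away from singularity. For the recommended test, which uses robust graphs with $k=\lfloor n^{1/2}\rfloor$ and $\lambda=0.3$, part of the verification is numerical.

The first hypothesis is restrictive even for real-valued $X$ and $Y$. The farthest point graphs then have hubs and the nearest neighbor graphs do not. The four components fall into different regimes, and none of the three systems holds (Proposition 1).

This paper makes three contributions. First, we bound the error of the chi-squared approximation for general matrices by one computable number, which tends to zero under the hypotheses of LZC. Second, we bound that number for robust graphs on every data set, and show that the covariance matrix is always invertible. Third, we give matching counterexamples. These identify the tuning for which GIT is uniformly valid, and the weakest eigenvalue bound that suffices under the default tuning. We know of no earlier theorem for this test that is free of hypotheses on the graphs.

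Section 2 defines the test, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. Generalized independence test

Let $n\ge4$, and let $A^{(s)},B^{(s)}$, $s=1,\dots,q$, be symmetric $n\times n$ matrices with zero diagonal. Probabilities refer to a uniform random permutation $\pi$, with the data held fixed. Put
$$T_s=\sum_{i,j}A^{(s)}_{ij}B^{(s)}_{\pi(i)\pi(j)}.$$
Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $(T_1,\dots,T_q)^\top$. When $\Sigma$ is invertible, define
$$W=\Sigma^{-1/2}\{(T_1,\dots,T_q)^\top-\mu\},\qquad T=|W|^2 .$$
GIT has $q=4$. From similarity matrices $S^X,S^Y$ and dissimilarity matrices $D^X,D^Y$ it forms, in this order, the pairs
$$(D^X,D^Y),\quad(D^X,S^Y),\quad(S^X,D^Y),\quad(S^X,S^Y).$$

The default matrices come from the robust graphs of Zhu and Chen (2023). Each sample carries a symmetric dissimilarity $\rho(i,j)$. As in LZC, we assume throughout that it takes distinct values on distinct pairs. Let $R_i(j)$ be the rank of $\rho(i,j)$ among the $\rho(i,l)$, $l\ne i$. Each node $i$ points to a set $O_i$ of $k$ other nodes, and $d_j$ denotes the in-degree of $j$. A robust $k$-nearest neighbor graph is a minimizer of
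$$\sum_i\sum_{j\in O_i}R_i(j)+\lambda\sum_j(k+d_j)^2. \tag{1}$$

Give the members $j$ of $O_i$ the weights $\tilde R_{ij}=k,k-1,\dots,1$ in increasing order of rank, and set the other $\tilde R_{ij}$ to zero. Then
$$S=(\tilde R+\tilde R^\top)/(2k).$$
The division by $k$ does not affect $T$. Replacing $\rho$ by $-\rho$ gives the robust $k$-farthest point graph and the matrix $D$.

## 3. Theoretical properties

### 3.1. Moment properties

For a symmetric matrix $A$ with zero diagonal, put
$$A_1=\sum_{i,j}A_{ij},\qquad a_i=\sum_jA_{ij}-\frac{A_1}n,\qquad 
\mathring A_{ij}=A_{ij}-\frac{A_1}{n(n-1)}-\frac{a_i+a_j}{n-2}\quad(i\ne j),$$
and $\mathring A_{ii}=0$. Define $b$ and $\mathring B$ from $B$ in the same way. Since $\mathring A$ has zero row sums,
$$\langle\mathring A,\mathring A'\rangle=\langle A,A'\rangle-\frac{A_1A_1'}{n(n-1)}-\frac{2\langle a,a'\rangle}{n-2}. \tag{2}$$
In this notation the standard covariance formula (LZC, Theorem 1) reads
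$$\Sigma_{st}=\frac{2\langle\mathring A^{(s)},\mathring A^{(t)}\rangle\langle\mathring B^{(s)},\mathring B^{(t)}\rangle}{n(n-3)}
+\frac{4\langle a^{(s)},a^{(t)}\rangle\langle b^{(s)},b^{(t)}\rangle}{(n-1)(n-2)^2}. \tag{3}$$
For GIT, each of the two terms is a multiple of a Kronecker product of $2\times2$ Gram matrices.

Let $\sigma_s^2=\Sigma_{ss}$, and let $\gamma$ be the smallest eigenvalue of the correlation matrix. The residual variance of $T_s$ after linear regression on the other components is
$$\tau_s^2=1/(\Sigma^{-1})_{ss}=\min\{z^\top\Sigma z:z_s=1\}.$$
It is at least $\gamma\sigma_s^2$, and at least the smallest eigenvalue of $\Sigma$.

### 3.2. Asymptotic properties for general matrices

Write $A_{0+}=\max_{i,j}|A_{ij}|$ and $A_{1+}=\max_i\sum_j|A_{ij}|$. Define
$$\nu_s=A^{(s)}_{0+}B^{(s)}_{0+}+n^{-1}A^{(s)}_{1+}B^{(s)}_{1+},\qquad \delta=\max_s\frac{\nu_s}{\tau_s},$$
and let $\mathcal E=\sup_t|\mathbb P(T\le t)-\mathbb P(\chi^2_q\le t)|$.

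**Theorem 1.** *There are $c,C>0$, depending only on $q$, with the following property. If $\Sigma$ is invertible, then $\mathcal E\le C\delta$, and*
$$\left|\frac{\mathbb P(T>x^2)}{\mathbb P(\chi^2_q>x^2)}-1\right|\le C(1+x)^3\delta
\quad\text{whenever } x\ge0,\ (1+x)^3\delta\le c. \tag{4}$$
*If $\delta\to0$, then $W$ converges in distribution to $N(0,I_q)$.*

To compare with LZC, center the matrices so that $A_1=B_1=0$, and drop the index $s$. Put
$$A_2=\sum_{i,j}A_{ij}^2,\qquad A_3=|a|^2,\qquad A_{3+}=\sum_i\Big(\sum_j|A_{ij}|\Big)^2.$$
Their Conditions 2, 3 and 4 imply, respectively,
$$n^2\nu^2+n^{-1}A_{3+}B_{3+}=o(A_2B_2); \tag{5}$$
$$n^3\nu^2+nA_2B_2=o(A_{3+}B_{3+}),\qquad A_{3+}B_{3+}\asymp A_3B_3; \tag{6}$$
$$n^3\nu^2=o(nA_2B_2),\qquad nA_2B_2\asymp A_{3+}B_{3+}\asymp A_3B_3. \tag{7}$$
Their Theorem 2, for one component, assumes one of these conditions. Their Theorem 3 assumes $\liminf\gamma>0$ and one of their Conditions 5–7. Each of those requires the same one of Conditions 2–4 for all four components, together with relations between components.

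**Corollary 1.** *If $\nu_s^2=o(\gamma\sigma_s^2)$ for every $s$, then $W\to N(0,I_q)$ and $T\to\chi^2_q$ in distribution. The hypotheses of Theorems 2 and 3 of LZC imply this condition, with $q=1$ and $q=4$ respectively.*

The common regime and the relations between components are therefore unnecessary.

*Remark 1.* Let $q=1$ and $n=k^2$, and let $A=B$ be the adjacency matrix of $k$ disjoint cliques of size $k$. By (3), $\sigma_1\asymp k$, so $\delta\asymp n^{-1/2}$. At the identity permutation, however, one observation contributes an amount of order $\sigma_1$. The bound of Liu, Shao and Xu (2026) does not tend to zero here, while (4) does for all $x=o(n^{1/6})$.

### 3.3. Asymptotic properties for robust graphs

From now on the matrices are the robust rank matrices of Section 2.

**Proposition 1.** *Let $k=\lfloor n^{1/2}\rfloor$, and fix $\lambda>0$. For every sequence of real-valued samples with the usual distance, each of Conditions 5–7 of LZC fails.*

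In contrast, $\delta$ can be bounded for all data. We compute it from the uncentered matrices.

**Theorem 2.** *Fix $\lambda_0>0$. There are $c_0,c,C>0$, depending only on $\lambda_0$, such that the following holds for every data set whenever $\lambda\ge\lambda_0$ and $\lambda k\le c_0n$. The matrix $\Sigma$ is invertible, $k\gamma\ge c$, and*
$$\delta\le C(k^{-1}+\lambda^{-1}), \tag{8}$$
$$\delta\le C\{(k\gamma)^{-1/7}+(k/n)^{1/6}\}. \tag{9}$$
*If both samples lie in $\mathbb R^p$ with Euclidean distance, then also*
$$\delta\le C_p\{k^{-1/7}+(k/n)^{1/14}\}, \tag{10}$$
*where $C_p$ depends only on $p$ and $\lambda_0$. For any one component taken alone, (9) holds with $\gamma=1$.*

Under the default tuning, each component is thus asymptotically normal for all data, and $T$ has its $\chi^2_4$ limit for all data of fixed dimension.

If instead $k=\lfloor n^{1/2}\rfloor$ and $\lambda$ is a small multiple of $n^{1/2}$, then $\mathcal E=O(n^{-1/2})$ for all data in all dimensions. The relative error in (4) then vanishes for $x=o(n^{1/6})$, the classical range for sums of independent variables.

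The next theorem shows that the restrictions in these bounds cannot be removed. Its suprema run over the data and over the choice of minimizers of (1).

**Theorem 3.** *Let $k=k_n$ and $\lambda=\lambda_n>0$ be nondecreasing, with $\lambda k=o(n)$.*

*(a) The supremum of $\mathcal E$ over all data sets tends to zero if and only if $k\to\infty$ and $\lambda\to\infty$.*

*(b) For fixed $p$, its supremum over data in $\mathbb R^p$ tends to zero if and only if $k\to\infty$.*

*(c) Suppose that $k\to\infty$ and $\lambda$ is bounded. Then $\mathcal E\to0$ along every sequence of data sets with $k\gamma\to\infty$. For every $M$, there are Euclidean data sets and minimizers, with $n$ running through large multiples of four, such that $k\gamma\ge M$ and $\liminf\mathcal E>0$.*

## 4. Conclusion and discussion

The degree penalty supplies the regularity that the limit theorem needs. It caps the degrees at order $(nk/\lambda)^{1/2}$, and it forces large hubs to occur in large groups. With a bounded penalty and $k\to\infty$, the limit can fail only if $\gamma$ has its smallest possible order $1/k$ along a subsequence. A penalty that grows, however slowly, removes this case.

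The constants in our proofs are too large for numerical use, and we do not claim that the error rates are optimal. The counterexample in Theorem 3(c) selects particular minimizers of (1). Theorem 2 applies to every graph that cannot be improved by redirecting one edge, so the output of a heuristic optimizer is covered once such moves have been exhausted. We have not studied how a growing penalty affects power.

## Supplement

### S1. Proof of Theorem 1

We use random transpositions as in Stein (1986), a conditioning coupling of the kind used by Bolthausen (1984), and the Gaussian interpolation of Barbour (1990) and Götze (1991). Relative errors were earlier derived from Stein identities by Raič (2007) and Chen, Fang and Shao (2013). Here we work with weights whose logarithms are $\tfrac12$-Hölder, in place of exponential moments. Constants in this section depend only on $q$.

Identify $\pi$ with its set of cells $(i,\pi(i))$. A *partial permutation* $K$ is a set of cells in distinct rows and columns, and $\mathbb E_K$ is expectation given $K\subset\pi$. A *quadratic statistic* is a vector-valued function
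$$b_0+\sum_{u\in\pi}b_1(u)+\sum_{\{u,v\}\subset\pi}b_2(u,v),$$
where $b_2$ is symmetric and vanishes when $u,v$ share a row or column. It has *size at most $t$* if the coefficients can be chosen so that, for all $u$ and $v$,
$$|b_1(u)|\le t,\qquad|b_2(u,v)|\le t,\qquad n^{-1}\sum_{v'}|b_2(u,v')|\le t.$$
The $s$th column of $\Sigma^{-1/2}$ has length $1/\tau_s$, so the vector $W$ of Theorem 1 has size at most $2q\delta$.

For an unordered pair $e$ of rows, let $\nabla_eg$ be the change in $g(\pi)$ when the two values of $\pi$ on $e$ are exchanged. The operator $\mathcal L=-n^{-1}\sum_e\nabla_e$ satisfies
$$\mathbb E(g\,\mathcal Lh)=\frac1{2n}\sum_e\mathbb E(\nabla_eg\,\nabla_eh). \tag{S1}$$

**Lemma S1.** *A centered quadratic statistic $W$ of size at most $t$ equals $\mathcal LU$ for a centered quadratic statistic $U$ of size at most $Ct$. Moreover, $V=(W,U)$ satisfies $n^{-1}\sum_e\mathbb E|\nabla_eV|^2\le8\mathbb E|W|^2$.*

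*Proof.* Let $P_{il}$ indicate $\pi(i)=l$. For $i\ne j$ and $l\ne m$, summing over transpositions gives
$$\mathcal LP_{il}=P_{il}-\frac1n,\qquad
\mathcal L(P_{il}P_{jm})=\Big(2-\frac1n\Big)P_{il}P_{jm}-\frac{P_{il}+P_{jm}+P_{im}P_{jl}}n.$$
Thus $\mathcal L$ at most triples the size. Exchanging $l$ and $m$ is an involution, so $(\mathcal L-1)(\mathcal L-2)(\mathcal L-2+2/n)$ annihilates centered quadratic statistics. On that space $\mathcal L$ is symmetric with spectrum in $[1,2]$, and its inverse is a quadratic polynomial in $\mathcal L$ with bounded coefficients. The last claim follows from (S1). ∎

Let $\mathcal W(\epsilon)$ be the class of positive functions on $\mathbb R^q$ with
$$|\log w(y)-\log w(z)|\le(|y-z|/\epsilon)^{1/2}.$$
It is closed under positive mixtures and under composition with 1-Lipschitz maps. Inside expectations, $w$ and $h$ stand for $w(W)$ and $h(W)$. The symbol $\partial$ denotes differentiation on $\mathbb R^q$.

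**Lemma S2.** *Let $W$ have size at most 1, let $w\in\mathcal W(1)$, and put $\kappa=2e^{16}$.*

*(i) If $|K|\le4$ and $|\partial h|\le w$, then $\mathbb E_Kw\le C\mathbb Ew$ and $|\mathbb E_Kh-\mathbb Eh|\le C\mathbb Ew$.*

*(ii) Let $|K|=2$ and $L=\sum_{v\in\pi\setminus K}y_v$, where $0\le y_v\le1$ and $\sum_vy_v\le n$. Then*
$$\mathbb E_K\{we^L\,\mathbb I(L\ge\kappa+1)\}\le Cn^{-1}\sum_vy_v^2\;\mathbb Ew.$$

*Proof.* Let $M=\max_Ke^{-15|K|}\mathbb E_Kw/\mathbb Ew$, the maximum being over all partial permutations. Then $1\le M<\infty$.

Given $K\subset\pi$ with $|K|\le2$, any $j$ further cells lie in $\pi$ with probability at most $(2e/n)^j$. Expanding the product therefore gives, for $z_v\ge0$,
$$\mathbb E_K\Big\{w\prod_{v\in\pi\setminus K}(1+z_v)\Big\}\le e^{30}M\exp\Big(\frac\kappa n\sum_vz_v\Big)\mathbb Ew. \tag{S2}$$

Now let $K$ have $m\ge1$ cells, with row set $I$ and column set $J$. Insert these cells into $\pi$ one at a time, each by at most one transposition. The result $\pi^K$ is uniform among permutations containing $K$. It differs from $\pi$ only inside
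$$\mathcal R=(I\cup\pi^{-1}J)\times(J\cup\pi I),$$
where each of the two permutations has at most $2m$ cells. Put
$$H=\max_{u\in\mathcal R}\sum_{v\in\pi}|b_2(u,v)|,\qquad d=|W(\pi^K)-W(\pi)|.$$
Then $d\le6m^2+4mH$, so $d^{1/2}\le7m+H/4$. Since $1+d\le e^{\sqrt d}$,
$$\max(\mathbb E_Kw,\ |\mathbb E_Kh-\mathbb Eh|)\le\mathbb E(we^{2\sqrt d})\le e^{14m}\{\mathbb Ew\;\mathbb E(we^H)\}^{1/2}. \tag{S3}$$

List the cells of $\mathcal R$ as $4m^2$ random cells. Each is located by at most two cells of $\pi$, one in a given row and one in a given column. Condition on those cells, use $e^t\le1+2t$ on $[0,1]$, and apply (S2). This gives $\mathbb E(we^H)\le Cm^2M\,\mathbb Ew$. By (S3), $M\le CM^{1/2}$, so $M\le C$. Part (i) now follows from (S3).

For (ii), let $s^2=n^{-1}\sum y_v^2$, which we may assume lies in $(0,1]$. Put $\theta=1+\log(1/s^2)$. Apply (S2) with $z_v=e^{\theta y_v}-1\le\theta y_v+e^\theta y_v^2$. The expectation in (ii) is then at most
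$$e^{-(\theta-1)(\kappa+1)}\mathbb E_K(we^{\theta L})\le Ce^{-(\theta-1)(\kappa+1)+\kappa\theta+\kappa e}\,\mathbb Ew\le Cs^2\,\mathbb Ew.\qquad∎$$

For $F:\mathbb R^q\to\mathbb R^q$, put $\mathcal AF(y)=y\cdot F(y)-\operatorname{div}F(y)$.

**Lemma S3.** *Let $W$ be as in Theorem 1. There is a constant $C_0$ such that, if $w\in\mathcal W(C_0\delta)$ and $F$ is smooth with $|\partial^2F|\le w$, then*
$$|\mathbb E\mathcal AF(W)|\le C\delta\,\mathbb Ew(W).$$

*Proof.* First let $W$ be centered with arbitrary covariance. Suppose that $V=(W,U)$ from Lemma S1 has size at most 1, and that $w\in\mathcal W(1)$. We rescale at the end. Put
$$D_e=|\nabla_eV|,\qquad\Lambda(w)=n^{-1}\sum_e\mathbb E(D_e^2w).$$

*Step 1: large increments.* Let $K$ consist of the two cells of $\pi$ in the rows $e$. Given $K$, the increment $\nabla_eV$ is a constant of length at most 6 plus a linear statistic of the remaining $n-2$ cells. Its coefficients have length at most 4, and their lengths sum to at most $4n$. Centering them by rows and columns gives
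$$\nabla_eV=\alpha_e+\sum_{v\in\pi\setminus K}\beta_K(v),\qquad\alpha_e=\mathbb E_K\nabla_eV,$$
with $|\alpha_e|\le14$, $|\beta_K|\le16$ and $\sum_v|\beta_K(v)|\le16n$. The variance formula of Hoeffding (1951) gives
$$\mathbb E_KD_e^2=|\alpha_e|^2+(n-3)^{-1}\sum_v|\beta_K(v)|^2. \tag{S4}$$

Put $L_e=\sum_{v\in\pi\setminus K}|\beta_K(v)|/16$. For pairs $f$ disjoint from $e$, put $H_{ef}=|\nabla_f\nabla_eV|=H_{fe}$. This second difference is a signed sum of four values of $\beta_K$, so
$$D_e\le16(1+L_e),\qquad n^{-1}\sum_fH_{ef}\le16(1+L_e). \tag{S5}$$
We claim that
$$n^{-1}\sum_e\mathbb E\{(1+L_e)(|\alpha_e|^2+D_e^2e^{2\sqrt{D_e}})w\}\le C\{\Lambda(w)+\Lambda(1)\mathbb Ew\}. \tag{S6}$$
Where $L_e<\kappa+1$, the integrand is at most $C(|\alpha_e|^2+D_e^2)w$, and Lemma S2(i) with (S4) bounds the term in $\alpha_e$. Elsewhere the integrand is at most $Ce^{L_e}w$, and Lemma S2(ii) with (S4) applies. This proves (S6).

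*Step 2: a covariance bound.* For two coordinates $V_i,V_j$, let $Q=n^{-1}\sum_e\nabla_eV_i\nabla_eV_j$. We claim that $|\partial h|\le w$ implies
$$|\operatorname{Cov}(Q,h)|\le C\{\Lambda(w)+\Lambda(1)\mathbb Ew\}. \tag{S7}$$
Assume $\mathbb Eh=0$. Fix $e$ and $K$, and let $\xi=\nabla_eV_i$ and $\zeta=\nabla_eV_j$ have conditional means $\xi_0$ and $\zeta_0$. On the remaining rows, $\xi-\xi_0$ and $\zeta-\zeta_0$ are centered linear statistics, so the corresponding operator $\mathcal L$ fixes them. Hence (S1) yields
$$\begin{aligned}\mathbb E_K(\xi\zeta h)={}&\xi_0\zeta_0\,\mathbb E_Kh+\frac1{2(n-2)}\sum_f\mathbb E_K(\nabla_f\xi\,\nabla_f\zeta\;h)\\
&+\frac1{2(n-2)}\sum_f\mathbb E_K\{(\xi_0\nabla_f\zeta+\zeta\nabla_f\xi)\nabla_fh\}.\end{aligned}$$
Here we used that $\nabla_f\xi\,\nabla_f\zeta$ is unchanged by the transposition $f$.

That product is determined by the four cells in the rows $e\cup f$. Also, $\sum_f\mathbb E_K(\nabla_f\xi)^2=2(n-2)\operatorname{Var}_K\xi$, and likewise for $\zeta$. By Lemma S2(i), the first two terms are therefore at most $C\,\mathbb E_KD_e^2\,\mathbb Ew$ in absolute value.

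In the third term, $|\nabla_fh|\le D_fe^{\sqrt{D_f}}w$. After averaging over $K$ and applying $n^{-1}\sum_e$, its absolute value is at most
$$Cn^{-2}\sum_{e\cap f=\emptyset}\mathbb E\{H_{ef}(|\alpha_e|^2+D_e^2+D_f^2e^{2\sqrt{D_f}})w\}.$$
Now (S7) follows from (S5), (S6) and the symmetry of $H_{ef}$.

*Step 3: bounding $\Lambda(w)$.* Let $\tilde w$ be the convolution of $w$ with the density proportional to $\exp\{-\theta(1+|y|^2)^{1/2}\}$. Then $\tilde w\in\mathcal W(1)$ and $|\partial\tilde w|\le\theta\tilde w$. The ratio $\tilde w/w$ lies between positive constants depending only on $\theta$ and $q$. Apply (S7) with weight $\tilde w$ and $h=\tilde w/\theta$, and sum over $i=j$:
$$\Lambda(\tilde w)-\Lambda(1)\mathbb E\tilde w\le C\theta\{\Lambda(\tilde w)+\Lambda(1)\mathbb E\tilde w\}.$$
Choosing $C\theta=1/2$ gives $\Lambda(w)\le C\Lambda(1)\mathbb Ew$.

*Step 4: Taylor expansion.* By (S1),
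$$\mathbb E\{W\cdot F(W)\}=(2n)^{-1}\sum_e\mathbb E\{\nabla_eU\cdot\nabla_eF(W)\}.$$
Expand $\nabla_eF(W)$ to first order. The remainder contributes at most $Cn^{-1}\sum_e\mathbb E(D_e^3e^{\sqrt{D_e}}w)$, which (S5) and (S6) control. The coefficient of $\partial_jF_i(W)$ is $(2n)^{-1}\sum_e\nabla_eU_i\nabla_eW_j$, whose mean is $\mathbb E(W_iW_j)$. Thus (S7) and Step 3 give
$$\Big|\mathbb E\{W\cdot F(W)\}-\sum_{i,j}\mathbb E(W_iW_j)\,\mathbb E\partial_jF_i(W)\Big|\le C\Lambda(1)\mathbb Ew.$$

Return to the $W$ of Theorem 1, and choose $C_0$ so that $V$ has size at most $t=C_0\delta$. Apply the last display to $W/t$, $t^{-2}F(t\,\cdot)$ and $w(t\,\cdot)$. The left side becomes $t^{-3}|\mathbb E\mathcal AF(W)|$, and $\Lambda(1)\le8q/t^2$ by Lemma S1. ∎

Let $G$ be a standard normal vector in $\mathbb R^q$.

**Lemma S4.** *There is a constant $C_1\ge C_0$ such that, if $\epsilon=C_1\delta\le1$, then $\mathbb Ew(W)\le C\,\mathbb Ew(G)$ for all $w\in\mathcal W(\epsilon)$.*

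*Proof.* The constants below do not depend on $C_1$. Let $M$ be the supremum of $\mathbb Ew(W)/\mathbb Ew(G)$ over $\mathcal W(\epsilon)$. It is finite because $W$ is bounded.

For $|y|\ge4\epsilon^{-1/3}$ we have $w(y)\le w(y/2)e^{|y|^2/8}$. Splitting the Gaussian integral at this radius, and substituting $y/2$ outside it, gives
$$\mathbb E\{|G|^3w(G)\}\le C\epsilon^{-1}\mathbb Ew(G). \tag{S8}$$

The function $g(y)=\mathbb Ew(y+\epsilon G)$ satisfies $cw\le g\le Cw$ and $|\partial^3g|\le C\epsilon^{-3}w$. Put $s_t=(1-e^{-2t})^{1/2}$ and $g_t(y)=\mathbb Eg(e^{-t}y+s_tG)$. Then
$$\mathbb Eg(W)-\mathbb Eg(G)=\int_0^\infty\mathbb E\mathcal A(\partial g_t)(W)\,dt. \tag{S9}$$
Differentiating either $g$ or the Gaussian kernel shows that
$$|\partial^3g_t|\le Ce^{-3t}\max(s_t,\epsilon)^{-3}w_t,\qquad w_t(y)=\mathbb E\{(1+|G|^3)w(e^{-t}y+s_tG)\},$$
and $w_t\in\mathcal W(\epsilon)$. Rotating the two independent Gaussian vectors in $\mathbb Ew_t(G)$ and using (S8) gives
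$$\mathbb Ew_t(G)\le C\,\mathbb E\{(1+s_t^3|G|^3)w(G)\}\le C(1+s_t^3/\epsilon)\,\mathbb Ew(G).$$
Finally,
$$\int_0^\infty e^{-3t}\max(s_t,\epsilon)^{-3}(1+s_t^3/\epsilon)\,dt\le C/\epsilon.$$
Lemma S3 and (S9) therefore yield $M\le C+CM/C_1$. Take $C_1$ large. ∎

*Completion of the proof.* Write $r=|y|$, $\Psi(r)=\mathbb P(|G|>r)$ and $\psi=-\Psi'$. Recall that
$$\Psi(r)\asymp(1+r)^{q-2}e^{-r^2/2},\qquad\psi(r)\le C(1+r)\Psi(r).$$
Define
$$F_-(y)=\frac{1-\Psi(r)}{\psi(r)}\frac yr=y\int_0^1s^{q-1}e^{(1-s^2)r^2/2}ds,$$
$$F_+(y)=\frac{\Psi(r)}{\psi(r)}\frac yr=y\int_1^\infty s^{q-1}e^{(1-s^2)r^2/2}ds.$$
Then $\mathcal AF_-=-1$, and $\mathcal AF_+=1$ away from the origin. Differentiating the integrals gives, for $j=1,2$,
$$|\partial^jF_-|\le\frac{C(1+r)^{j-1}}{\Psi(r)},\qquad
|\partial^jF_+|\le\begin{cases}Cr^{1-j-q},&r\le1,\\ Cr^{-1-j},&r\ge1.\end{cases} \tag{S10}$$

Let $\epsilon=C_1\delta$, and suppose that $x\ge16\epsilon$ and $(1+x)^3\delta\le c$. Take a smooth probability density $\varphi\le2/\epsilon$ supported in $[x,x+\epsilon]$. Set
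$$F=\alpha(r)F_-+\beta(r)F_+,\qquad\alpha(r)=\int_r^\infty\varphi\Psi,\qquad\beta(r)=\int_0^r\varphi(1-\Psi).$$
This function is smooth. Since $\alpha'F_-+\beta'F_+=0$, we have $\partial F=\alpha\,\partial F_-+\beta\,\partial F_+$, and so
$$\mathcal AF(y)=\int\varphi(t)\{\mathbb I(r>t)-\Psi(t)\}\,dt.$$

Put $v(r)=\Psi(x)/\Psi\{\min(r,x)\}$. We have
$$\alpha(r)\le\Psi\{\max(r,x)\}\,\mathbb I(r\le x+\epsilon),\qquad\beta(r)\le C\min(1,x)^q\,\mathbb I(r\ge x).$$
With (S10), these give $|\partial^2F|\le Cw$, where
$$w(y)=\epsilon^{-1}e^{-(|r-x|/\epsilon)^{1/2}}+(1+x)v(r)+\frac{x\,v(r)}{(x+r)^2}.$$
Moreover,
$$|\log v(r)-\log v(r')|\le C(1+x)\min(|r-r'|,x)\le C(1+x)^{3/2}|r-r'|^{1/2}.$$
Thus $v\in\mathcal W(4\epsilon)$ when $c$ is small. Also $(x+r)^{-2}\in\mathcal W(4\epsilon)$, because $x\ge16\epsilon$. Hence $w\in\mathcal W(\epsilon)$.

We bound the Gaussian means of the three terms of $w$ in turn.

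- We have $\psi(r)\le C(1+x)\Psi(x)/v(r)$ and $1/v(r)\le\exp\{\tfrac12(|r-x|/\epsilon)^{1/2}\}$. The first term therefore contributes at most $C(1+x)\Psi(x)$.
- Since $\mathbb Ev(|G|)=\Psi(x)\{1-\log\Psi(x)\}$, the second contributes at most $C(1+x)^3\Psi(x)$.
- The third is smaller than the second if $x\ge1$. If $x\le1$, it contributes at most $\sup\psi\le C\Psi(x)$.

Lemmas S3 and S4 now give
$$\Big|\int\varphi(t)\{\mathbb P(|W|>t)-\Psi(t)\}\,dt\Big|\le C\delta(1+x)^3\Psi(x).$$
Use this at $x$ and at $x-\epsilon$, together with monotonicity and $\Psi(x\pm\epsilon)/\Psi(x)=1+O\{(1+x)\epsilon\}$. This proves (4) for $x\ge17\epsilon$. For smaller $x$, (4) follows from $\mathbb P(|W|\le17\epsilon)\le C\delta$.

Within the range of (4), the absolute error is at most $C\delta$. Beyond it, both tails are at most $C\delta$ by monotonicity. Hence $\mathcal E\le C\delta$, which is trivial if the range is empty.

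Finally, let $g$ be smooth with compact support. Then (S9) and Lemma S3, with constant weights, give $\mathbb Eg(W)-\mathbb Eg(G)=O(\delta)$. This proves the normal limit. ∎

### S2. Proof of Corollary 1

The first claim follows from $\tau_s^2\ge\gamma\sigma_s^2$. For the second, it suffices to show that each of (5)–(7) implies $\nu=o(\sigma)$.

Under (6) or (7), we have $\nu^2=o(A_3B_3/n^3)$, while (3) gives $\sigma^2\ge4A_3B_3/n^3$.

Under (5), the inequalities $A_3\le A_{3+}$ and $B_2\le B_{3+}$ give $A_3=o(nA_2)$. Similarly $B_3=o(nB_2)$. By (2) and (3), $\sigma^2\ge\{2+o(1)\}A_2B_2/n^2$, which is of larger order than $\nu^2$. ∎

### S3. Proofs of Theorem 2 and Proposition 1

Constants now depend on $\lambda_0$. We take $c_0$ small, which also forces $n\ge\lambda_0/c_0$ to be large.

Consider one robust graph, with matrix $A$ and maximum in-degree $\Delta\ge k$. The entries of $A$ lie in $[0,1]$. Its row sums are at most $\Delta$ and have mean $(k+1)/2\le k$. Hence
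$$nk/6\le\langle A,A\rangle\le nk,\qquad|a|^2\le nk\Delta, \tag{S11}$$
where the lower bound uses $\sum_j\tilde R_{ij}^2\ge k^3/3$.

Redirecting one edge cannot decrease (1). Therefore
$$R_i(j)+2\lambda(d_j-1)\le R_i(l)+2\lambda d_l\qquad(j\in O_i,\ l\notin O_i\cup\{i\}). \tag{S12}$$
This is the only consequence of optimality used in this section.

**Lemma S5.**

*(i) There is an integer $r\le C(\lambda nk)^{1/2}$, not depending on the data, such that every edge $i\to j$ has $R_i(j)\le r$. Also $\Delta\le C(nk/\lambda)^{1/2}$.*

*(ii) There is a constant $C_2$ such that $\Delta^3\ge C_2nk^2$ implies $|a|^2\ge c\Delta^7/(nk)^2$.*

*(iii) For the nearest neighbor graph in $\mathbb R^p$, $\Delta\le C_p(k+\lambda)$.*

A threshold of the order of $r$ also appears in the high-dimensional consistency theorem of Zhu and Chen (2023).

*Proof.* (i) Take the $m=\lceil(\lambda nk)^{1/2}\rceil$ nodes outside $O_i\cup\{i\}$ with the lowest ranks from $i$. They exist because $c_0$ is small. Their ranks are at most $k+m$, and one of them has in-degree at most $nk/m$. The left side of (S12) is thus at most
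$$k+m+2\lambda nk/m\le C(\lambda nk)^{1/2},$$
which gives both claims.

(ii) Choose an edge $i\to j$ with $d_j=\Delta$. Let $H$ consist of the $m=\lceil\lambda\Delta/4\rceil$ nodes outside $O_i\cup\{i\}$ with the lowest ranks from $i$. They exist by (i). Since $\Delta\ge C_2^{1/3}k$, for large $C_2$ inequality (S12) gives
$$2\lambda d_l\ge2\lambda(\Delta-1)-k-m\ge\lambda\Delta\qquad(l\in H).$$

Suppose that node $u$ sends $e_u$ edges into $H$. Their weights are distinct positive integers, so they sum to at least $e_u^2/2$. As $\sum_ue_u\ge m\Delta/2$, the mean row sum of $A$ over $H$ is at least
$$\frac1{4km}\sum_ue_u^2\ge\frac{m\Delta^2}{16nk}\ge\frac{\lambda\Delta^3}{64nk}.$$
For large $C_2$ this exceeds $2k$, and hence twice the overall mean. Therefore $|a|^2\ge m\{\lambda\Delta^3/(128nk)\}^2$, which proves (ii).

(iii) Let $d_j=\Delta$. For any edge $i\to j$, apply (S12) with an $l$ of rank at most $k+1$. This gives $R_i(j)\le k+1+2\lambda$. In $\mathbb R^p$, a point is among the $t$ nearest neighbors of at most $C_pt$ other points (Stone's lemma; Devroye, Györfi and Lugosi, 1996). The claim follows. ∎

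**Lemma S6.** *The smallest eigenvalue of $\Sigma$ is at least $k^2/72$.*

*Proof.* We first show that the two graphs on one sample share few pairs. Take $r$ from Lemma S5, with $c_0$ so small that $2r+2\le n$. Let $\ell_i$ and $u_i$ be the $r$th smallest and $r$th largest dissimilarities from $i$.

The same directed edge cannot occur in both graphs. A shared pair is therefore a nearest edge $i\to j$ and a farthest edge $j\to i$, so that
$$u_j\le\rho(i,j)\le\ell_i.$$
Let $I$ consist of $2r+2$ nodes with the largest values of $\ell$, and $J$ of $2r+2$ nodes with the smallest values of $u$.

We claim that $i\in I$ or $j\in J$. Otherwise $u_{j'}\le\ell_{i'}$ for all $i'\in I$ and $j'\in J$. Every such pair with $i'\ne j'$ would then satisfy $\rho(i',j')\le\ell_{i'}$ or $\rho(i',j')\ge u_{j'}$. At most $2r(2r+2)$ pairs can do so, but there are at least $(2r+1)(2r+2)$. This proves the claim.

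Consequently at most $2(2r+2)k$ pairs are shared, and $\langle S,D\rangle\le Cc_0^{1/2}nk$. By (S11) and Lemma S5(i), the two correction terms in (2) obey the same bound. For small $c_0$, the Gram matrix of $\mathring D,\mathring S$ therefore has smallest eigenvalue at least $nk/12$. Now use the Kronecker form of (3). ∎

*Proof of Theorem 2.* Let $\Delta,\Delta'$ be the maximum in-degrees of the two graphs used in $T_s$, and put $\eta_s=\Delta\Delta'/(nk)$. By (3), (S11) and Lemmas S5 and S6,
$$\eta_s\le C/\lambda,\qquad\nu_s\le1+k\eta_s,\qquad\tau_s\ge ck,\qquad\sigma_s^2\le C(k^2+k^3\eta_s). \tag{S13}$$
These inequalities give (8). With Lemma S6 they also give $\gamma\ge c/k$.

We next show that, for $0<g\le1$,
$$\tau_s^2\ge g\sigma_s^2\quad\Longrightarrow\quad\nu_s/\tau_s\le C\{(kg)^{-1/7}+(k/n)^{1/6}\}. \tag{S14}$$
If $\eta_s\le C_3(k/n)^{1/6}$, this follows from (S13). Otherwise, note that Lemma S5(i) gives $\min(\Delta,\Delta')\ge c\eta_s(nk)^{1/2}$. For large $C_3$, Lemma S5(ii) then applies to both graphs, and (3) yields $\sigma_s^2\ge c\eta_s^7k^3$. Hence
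$$k\eta_s/\tau_s\le C\min\{\eta_s,\ \eta_s^{-5/2}(kg)^{-1/2}\}\le C(kg)^{-1/7},$$
which proves (S14). Taking $g=\gamma$ gives (9). For one component alone, $\tau_s=\sigma_s$ and we take $g=1$.

For (10) we may assume $\lambda\le k$, since otherwise (8) suffices. By Lemma S5(i) and (iii), $\eta_s\le\theta$ for $s=2,3,4$, where $\theta=C_p(k/n)^{1/2}$. Thus (S13) handles these components.

For $s=1$, choose $z$ with $z_1=1$ and $z^\top\Sigma z=\tau_1^2$. Lemma S6 gives $|z|\le C\tau_1/k$, so
$$\sigma_1\le\tau_1+\sum_{s\ge2}|z_s|\sigma_s\le C\tau_1(1+k\theta)^{1/2}.$$
Applying (S14) with $g=c/(1+k\theta)$ completes the proof. ∎

*Proof of Proposition 1.* After centering, each of the four matrices has $A_2\asymp nk$.

On the line, all edges of a robust farthest point graph end among the $r$ smallest or the $r$ largest observations, where $r=O\{(nk)^{1/2}\}$. The uncentered row sums at these nodes total at least $nk/4$. Hence $A_{3+}\ge|a|^2\ge c(nk)^{3/2}$. For $T_1$ this gives
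$$A_{3+}B_{3+}/(nA_2B_2)\ge ck\to\infty,$$
so (5) and (7) fail.

For a nearest neighbor graph, Lemma S5(iii) gives $A_{3+}=O(nk^2)$. For $T_4$ the same ratio is then $O(k^2/n)=O(1)$, so (6) fails. None of (5)–(7) holds for all four components. ∎

### S4. Proof of Theorem 3

All the sufficiency claims follow from Theorems 1 and 2.

Suppose that $k$ is bounded. Each $4k^2T_s$ is an integer, and its variance is bounded by (S13). By Chebyshev's inequality, $(T_1,\dots,T_4)$ has an atom whose mass is bounded below, and so does $T$. Thus $\mathcal E$ stays away from zero for all data.

It remains to construct the example in (c), which also completes (a). Let $k\to\infty$, let $\lambda$ be bounded, and let $n=4m$. Fix $t\ge1$. The constants $c,C$ below do not depend on $t$, on $n$, or on the integer $\ell$ introduced later.

*Step 1: the data.* Consider an auxiliary problem on a left and a right copy of $\{1,\dots,m\}$. Each node points to $k$ nodes on the other side. Pointing to the node labeled $j$ costs $j$, and degrees are penalized as in (1). Fix a minimizer, weight its edges as in Section 2, and let $\omega_j$ be the row sum at left node $j$.

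Take four copies $V_1,\dots,V_4$ of $\{1,\dots,m\}$ and a permutation $\phi$ of $\{1,\dots,m\}$. Order the pairs of nodes as follows, breaking ties arbitrarily.

- The closest pairs are those in $V_1\times V_2$ and $V_3\times V_4$, with $\rho(i,j)$ increasing in $i+j$.
- The farthest pairs are those in $V_1\times V_4$, with $\rho(i,j)$ decreasing in $\phi(i)+j$, and those in $V_3\times V_2$, with $\rho(i,j)$ decreasing in $i+j$.
- All other pairs lie in between.

Every ordering of pairs is realized in $\mathbb R^{n-1}$ by a small perturbation of a regular simplex.

By Lemma S5(i), minimizers of (1) use only ranks at most $r\le C(nk)^{1/2}<m$. Each of the two optimization problems therefore splits into two copies of the auxiliary problem. Use the fixed minimizer in all four copies, with $V_1$ and $V_3$ as the left sides. In the farthest point graph, $i\in V_1$ plays the role of left node $\phi(i)$. The row sums of $A=S-D$ are then
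$$a_i=\omega_i-\omega_{\phi(i)}\quad(i\in V_1),\qquad a_i=0\quad\text{otherwise}.$$

Lemma S5(i) also gives $\sum_{j\le r}\omega_j\ge mk/4$ and $\max_j\omega_j\le C(nk)^{1/2}$. So at least $c(nk)^{1/2}$ of the $\omega_j$ exceed $c(nk)^{1/2}$, while $\omega_j\le k$ for $j>r$.

For large $n$, choose a set $H$ of $h=\lceil tn^{1/2}\rceil$ nodes of the first kind. Let $\phi$ exchange them with $h$ nodes beyond $r$ and fix all others. Then
$$a_i\ge c(nk)^{1/2}\quad(i\in H),\qquad|a|^2\asymp hnk.$$
Use this configuration for both samples.

*Step 2: the covariance.* The centered row-sum vectors of $S$ and $D$ are permutations of each other. Their squared length is at least $c(nk)^{3/2}$, which is of larger order than $|a|^2$. The smallest eigenvalue of their Gram matrix is therefore $|a|^2/2$.

By (3), the smallest eigenvalue of $\Sigma$ is at least $ct^2k^2$. With (S13) this gives $k\gamma\ge ct^2$, which exceeds $M$ for large $t$.

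Now put
$$U=T_1-T_2-T_3+T_4=\sum_{i,j}A_{ij}A_{\pi(i)\pi(j)}.$$
The entries of $A$ sum to zero, so $\mathbb EU=0$. By (3) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}U\le Ct^2k^2,\qquad T\ge U^2/\operatorname{Var}U. \tag{S15}$$

*Step 3: matching hubs.* Fix $\ell$, and let $K\subset H\times H$ be a partial permutation with $\ell$ cells. Define $\pi^K$ and $\mathcal R$ as in Lemma S2. For a cell $u=(i,l)$, put $g(u)=2\sum_jA_{ij}A_{l\pi(j)}$. Since $|A_{ij}|\le1$,
$$U(\pi^K)-U(\pi)=\sum_{u\in K}g(u)+\sum_{u\in(\pi^K\cap\mathcal R)\setminus K}g(u)-\sum_{u\in\pi\cap\mathcal R}g(u)+O(\ell^2).$$

The absolute row sums $A_{i\star}=\sum_j|A_{ij}|$ are at most $C(nk)^{1/2}$, and their mean is at most $2k$. For $u=(i,l)\in K$, it follows that
$$\mathbb Eg(u)=2a_ia_l/n\ge ck,\qquad\operatorname{Var}g(u)\le4A_{i\star}A_{l\star}/(n-1)\le Ck.$$

Every cell in the other two sums has one of the forms $(i,\pi i)$, $(\pi^{-1}l,l)$ or $(\pi^{-1}l,\pi i)$, with $i$ a row and $l$ a column of $K$. Condition on the at most two cells of $\pi$ that locate such a cell $u=(i',l')$. The conditional mean of $|g(u)|$ is then at most $4+CA_{i'\star}A_{l'\star}/n$. At least one of $i',l'$ is uniformly distributed, so
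$$\mathbb E|g(u)|\le4+Ck(k/n)^{1/2}=o(k).$$

Thus $U(\pi^K)\ge U(\pi)+c\ell k-o_{\mathbb P}(k)$, uniformly in $K$. Combine this with (S15) and Chebyshev's inequality. There is $c_1>0$ such that, for fixed $\ell\ge Ct$ and all large $n$, the event
$$\Omega=\{T>c_1\ell^2/t^2\}$$
satisfies $\mathbb P(\Omega\mid K\subset\pi)\ge1/2$ for every such $K$.

*Step 4: the tail.* Let $N$ count the cells of $\pi$ in $H\times H$. Summing over $K$ gives
$$\mathbb E\Big\{\binom N\ell\mathbb I(\Omega)\Big\}\ge\frac12\,\mathbb E\binom N\ell.$$
For each fixed $j$,
$$\mathbb E\binom Nj=\binom hj^2\frac{j!\,(n-j)!}{n!}\to\frac{t^{2j}}{j!}.$$
All moments of $N$ therefore converge to those of a Poisson variable with mean $t^2$. Since $\binom x\ell^2\le4^x$ for integers $x\ge0$, the limit of $\mathbb E\binom N\ell^2$ is at most $e^{3t^2}$. The Cauchy–Schwarz inequality yields
$$\liminf_n\mathbb P(T>c_1\ell^2/t^2)\ge\frac{e^{-3t^2}}{4(\ell!)^2}.$$
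On the other hand, $\mathbb P(\chi^2_4>c_1\ell^2/t^2)\le4\exp\{-c_1\ell^2/(4t^2)\}$. For a large fixed $\ell$ this is strictly smaller, so $\liminf\mathcal E>0$. ∎
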